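\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks
\begin{document}

\title{The Price of Finite Packets in Tracking a Wiener Process over a Random Delay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports a Wiener process through a channel that carries one packet at a time, with instantaneous acknowledgments and i.i.d.\ positive delays of finite variance. The least mean squared error (MSE), with or without a sampling rate constraint, is known when packets hold real numbers. We find the excess MSE when they hold finitely many bits, taking the infimum over all causal samplers, encoders and estimators, including those that signal through timing and silence. Some finite alphabet has zero excess if and only if the delay law is singular with respect to Lebesgue measure. For every other law, we obtain three high-resolution results. With $M$ words, the excess is $\Theta(M^{-2})$, and it is $(C+o(1))M^{-2}$ if the law has a density. With $\ell$ bits per packet on average, it is $2^{-(2/\rho+o(1))\ell}$. If each bit adds $\eta\to0$ to the delay, it is $(B+o(1))\eta\log_2(1/\eta)$. The constants $C$, $\rho$ and $B$ are explicit.
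\end{abstract}

\section{Introduction}
The Wiener process is the basic test case for real-time monitoring. Sun, Polyanskiy and Uysal \cite{SPU} found how to sample it when each sample suffers a random delay: once the channel is free, send as soon as the estimation error is at least $b$ in magnitude. Their packets contain real numbers. This matters, because the error may already be beyond $\pm b$ when the channel becomes free, and the overshoot has a continuous distribution.

Liyanaarachchi, Cosandal and Ulukus \cite{LCU} proposed a way to avoid real-valued packets. They chase the overshoot with a moving threshold, so that a short word and the sampling time together determine the sample exactly. Their monitor recovers the sampling time by subtracting the word length from the delivery time, which is possible because their channel has no random delay. Two questions remain for the channel of \cite{SPU}. When can timing replace quantization? When it cannot, what is the least possible loss, and which codes attain it?

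We answer the first question completely and the second at high resolution. The main difficulty is the converse. A sensor can move its sampling times to convey information, or wait for a value that is cheap to describe. A monitor can learn from the absence of packets. Also, each quantization error is carried into the next cycle. We handle these effects together through a rearrangement inequality with remainder terms, which charges separately for waiting and for quantization.

Our contributions, for the acknowledged one-packet channel of Section~\ref{sec:model}, are as follows: (i) We prove that a finite alphabet can match real-valued packets exactly when the delay law is singular. In that case, packets with no content give zero quantization error. (ii) For nonsingular laws, we find the order of the loss of fixed-length codes, with the exact constant when the law has a density. (iii) For nonsingular laws, we find the exponent of the loss of variable-length codes, and its leading term when bits take time to send. Both are attained by multiple thresholds, whose study was suggested in \cite{LCU}.

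\section{Related Work}
Guo and Kostina \cite{GK,GK2} solve causal coding of the Wiener process, and of other Markov processes, under a bit rate constraint when the channel is never busy and the sampling times reach the monitor. There is then no overshoot, and one sign bit per sample is optimal. The works in \cite{Hu,Yu,CLU} analyze particular quantized schemes for a Wiener process with delay. In \cite{CLU}, a quantization error is interpreted as extra age; the same effect appears in our converse. The reference \cite{Arafa} treats quantized Ornstein--Uhlenbeck samples with random decoding delays, for signal-independent sampling. We know of no matching converse over all causal policies for finite packets and random delay.

Communication through randomly delayed timing is studied in \cite{AV}, its use for stabilization in \cite{Kho,Kho2}, and its energy efficiency in \cite{Bus}. We need only a local property of this channel, namely whether very small time shifts can be detected. That this separates singular from absolutely continuous laws is classical \cite{WY}. Our Lemma~\ref{lem:pulse} is a causal construction in the spirit of the orthogonal kernels of \cite{MPW}.

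The use of rearrangement against estimators that exploit silence comes from \cite{HMY,LM}; see also \cite{GK2}. The cube-root point density and its proof by H\"older's inequality are standard in high-resolution quantization \cite{GN}. Waiting until a Brownian motion hits a grid realizes the dual quantization of \cite{PW}. Our fixed-length code lies between ordinary and dual quantization.

\section{Finite Packets and Random Delays}\label{sec:model}
Let $W_t$ be a standard Wiener process. The delays $Y_0,Y_1,\dots$ are independent of $W$ and are i.i.d.\ copies of $Y>0$, with law $\nu$, mean $m$ and $\e[Y^2]<\infty$. We call $\nu$ \emph{singular} if it is carried by a set of Lebesgue measure zero, and \emph{nonsingular} otherwise.

Packet $n$ contains a word $U_n$, is released at $S_n$, and is delivered at $D_n=S_n+Y_n$. Packet $0$ is a dummy with $S_0=0$. The sensor observes $W$ and learns of each delivery immediately. It releases the next packet at $S_{n+1}=D_n+\tau_n$, where $\tau_n\ge0$ is any stopping time of its observations with finite mean. The word $U_{n+1}$ is any function of its observations up to $S_{n+1}$. There is no queue or preemption, and a time stamp can be sent only as part of the word. The two terminals may share an independent random seed.

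The monitor has a perfect clock. Let $\cM_n$ be generated by the seed and $(D_i,U_i)_{i\le n}$. During the $n$th \emph{cycle} $[D_n,D_{n+1})$, the estimate is $\hat W_{D_n+t}=g_n(t)$, where $g_n$ is any $\cM_n$-measurable Borel function. This describes every causal estimator. As in \cite[(27)--(28)]{SPU}, we minimize
\begin{align}
\mse=\limsup_{N\to\infty}\frac{\e\int_{D_0}^{D_N}(W_t-\hat W_t)^2\,dt}{\e[D_N-D_0]}
\quad\text{subject to}\quad
\liminf_{N\to\infty}\frac{\e[D_N-D_0]}{N}\ge\frac1{f_{max}},
\end{align}
where $f_{max}\in(0,\infty]$ is fixed. We consider three ways of paying for bits, and in each we take the infimum over all policies.
\begin{itemize}
\item $\mse_F(M)$: the words come from an alphabet of size $M$.
\item $\mse_V(\ell)$: the words are binary strings whose lengths $L_n$ satisfy $\limsup_N\frac1N\sum_{n=1}^N\e[L_n]\le\ell$.
\item $\mse_B(\eta)$: the words are nonempty binary strings, and $U_n$ is chosen at the sampling time $S_n-\eta L_n\ge D_{n-1}$. A sample is thus delayed by $\eta L_n+Y_n$ in total.
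\end{itemize}
The third model is that of \cite{LCU} with a random delay added. Our variable-length codes are prefix-free, but our converses do not assume this.

\section{Main Results}
Let $\gamma_y$ be the density of $\mathcal N(0,y)$, and let $\xi$ have density $\gamma_Y$ given $Y$. Define
\begin{align}
T(b)=\e[\max(b^2,\xi^2)],\qquad J(b)=\tfrac16\e[\max(b^4,\xi^4)]-\tfrac13b^2T(b).
\end{align}
From now on, $b$ is the least positive number with $J(b)\le0$ and $T(b)\ge1/f_{max}$. Write $T=T(b)$, $J=J(b)$ and $c=b^2/3$. Either $J=0$ or $T=1/f_{max}$. By \cite[Theorem~1]{SPU}, $b$ is the optimal threshold for real-valued, time-stamped packets, and the resulting MSE is
\begin{align}
\mse_*=m+c+J/T.
\end{align}
Our constants are expressed through
\begin{align}
\rho=\pr(|\xi|>b),\qquad w(x)=(x^2-c)\one\{|x|>b\},\qquad q=c+\e[w(\xi)],\qquad \kappa(v,q)=q-\frac{q^3}{(q+v)^2}.
\end{align}
As the proofs show, $w(x)$ is the cost per unit time of holding back a packet when the error is $x$, and $qe^2$ is the cost of a small quantization error $e$.

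\begin{theorem}\label{thm:sing}
We have $\mse_F(M)=\mse_*$ for some finite $M$ if and only if $\nu$ is singular. If $\nu$ is singular, then policies with $M=1$, under which the monitor recovers every $W_{S_n}$ exactly at time $D_n$, come arbitrarily close to $\mse_*$.
\end{theorem}

The next theorem measures the loss when timing does not suffice.

\begin{theorem}\label{thm:fix}
If $\nu$ has a density, then
\begin{align}\label{eq:C}
\lim_{M\to\infty}M^2\big(\mse_F(M)-\mse_*\big)=C:=\frac1{12T}\,\e\Bigg[\bigg(\int_{|x|>b}\big(\kappa(w(x),q)\,\gamma_Y(x)\big)^{1/3}dx\bigg)^{3}\Bigg].
\end{align}
For every $\nu$, the upper limit is at most $C<\infty$. For every nonsingular $\nu$, the lower limit is positive.
\end{theorem}

Variable-length codes do much better, since only a fraction $\rho$ of the samples needs a fine description.

\begin{theorem}\label{thm:var}
If $\nu$ is nonsingular, then $\mse_V(\ell)-\mse_*=2^{-(2/\rho+o(1))\ell}$ as $\ell\to\infty$.
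\end{theorem}

\begin{theorem}\label{thm:bit}
If $\nu$ is nonsingular, then as $\eta\to0$,
\begin{align}
\mse_B(\eta)=\mse_*+(B+o(1))\,\eta\log_2\frac1\eta,\qquad B=\frac{\e[w(\xi)]}{2T}.
\end{align}
If $\nu$ is singular, or if $Y\equiv0$, then for every $\eta>0$, $\mse_B(\eta)$ equals the value of $\mse_*$ for the delay $Y+\eta$.
\end{theorem}

Appendix~\ref{app:regret} develops the common tools, and Appendices~\ref{app:sing}--\ref{app:bit} prove the four theorems.

\begin{remark}
A constant delay is singular, which is why the moving thresholds of \cite{LCU} can be decoded. Adding an independent jitter with a density, however small, makes every finite alphabet strictly worse than real-valued packets. The construction for Theorem~\ref{thm:sing}, like that of \cite{LCU}, needs exact clocks.
\end{remark}

\begin{remark}
The integral in \eqref{eq:C} is cubed before the expectation is taken because the codebook adapts to the previous delay. The monitor does not observe that delay, but $o(M)$ of the words suffice to tell it accurately enough.
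\end{remark}

\section{Asymptotically Optimal Source Codes}\label{sec:codes}
In both codes below, the monitor holds its estimate between deliveries. Let $Z_t=W_{D_n+t}-\hat W_{D_n}$ be the error in cycle $n$, and let $e_n=W_{S_n}-\hat W_{D_n}$ be the quantization error, with $e_0=0$. We first decide what to do when $Z_0$ lies between two adjacent reproduction points. The proof is the classical convex minorant argument for optimal stopping.

\begin{lemma}\label{lem:gap}
Let $v,q>0$ be arbitrary, and let $Z$ be a Brownian motion started at $x\in[-\delta/2,\delta/2]$. Among stopping times $\sigma$ no later than the hitting time of $\pm\delta/2$, the cost $\e[v\sigma+q(\delta/2-|Z_\sigma|)^2]$ is minimized by the first time that $|Z|\ge s:=q\delta/(2(q+v))$. The integral of the minimum over $x$ is $\kappa(v,q)\delta^3/12$.
\end{lemma}
\begin{IEEEproof}
Since $\e[\sigma]=\e[Z_\sigma^2]-x^2$, the cost is $(q+v)\e[(|Z_\sigma|-s)^2]-vx^2$ plus a constant. The function $((|z|-s)^+)^2$ is convex, so Jensen's inequality gives $\e[(|Z_\sigma|-s)^2]\ge((|x|-s)^+)^2$. The stated rule attains equality. Stopping at once has integrated cost $q\delta^3/12$, and the rule saves $2(q+v)s^3/3$ of this.
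\end{IEEEproof}

Always rounding gives the coefficient $q$ in place of $\kappa$, and always waiting for an endpoint gives $2v$. Since $\kappa(v,q)<\min(q,2v)$, the mixed rule beats both.

\subsection{A Fixed-Length Code}
Fix $\varepsilon\in(0,1)$. On $\{|x|>b\}$, let $\lambda^\circ$ and $\lambda^\star_y$ be the probability densities proportional to $|x|^{-5/4}$ and $(\kappa(w(x),q)\gamma_y(x))^{1/3}$. Put $\lambda_y=(1-\varepsilon)\lambda_y^\star+\varepsilon\lambda^\circ$. Let $k=\lfloor M^{1/4}\rfloor$, and let $M'$ be the largest even integer at most $M-2k^2$. The \emph{grid for $y$} consists of the points $\pm x_i$, $0\le i<M'/2$, where $x_i\ge b$ and $\int_b^{x_i}\lambda_y=i/M'$.

Both terminals keep an estimate $\hat y_n$ of $Y_n$, starting from $\hat y_0=D_0$. The sensor also uses deterministic thresholds $b_n$ with $|b_n-b|\le M^{-3/2}$, chosen in Appendix~\ref{app:fix} so that every cycle has mean length $T$.
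\begin{enumerate}
\item If $|Z_0|\le b$, wait until $|Z_t|\ge b_n$. Send the sign and the integer $i=\min(\lfloor k\tau_n\rfloor,k^2-1)$. The monitor adds $\pm b$ to its estimate and sets $\hat y_{n+1}=D_{n+1}-D_n-i/k$.
\item If $|Z_0|>b$, use the grid for $\hat y_n$. If $Z_0$ lies in a gap of length at most $1$, stop as in Lemma~\ref{lem:gap}, with $v$ the value of $w$ at the midpoint. Otherwise, stop at once. Send the grid point nearest to $Z_{\tau_n}$. The monitor adds it to its estimate and sets $\hat y_{n+1}=D_{n+1}-D_n$.
\end{enumerate}

\subsection{A Multiple Threshold Code}
For small $\delta>0$ and $b'\in[b-\delta^{4/3},b]$, take a sample when $Z_t$ first hits one of the levels $\pm(b'+i\delta)$, $i\ge0$. Send one bit for the sign and one bit telling whether $i=0$. If $i\ge1$, append a Golomb word \cite{Golomb}: the lowest $\lceil\log_2(1/\delta)\rceil$ bits of $i$, followed by the remaining quotient in unary. This code has no quantization error, and its decoder needs no clock. Its length satisfies
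\begin{align}\label{eq:len}
L=2\ \text{ if }|Z_0|\le b',\qquad L\le\log_2(1/\delta)+|Z_0|+5\ \text{ otherwise}.
\end{align}
It attains Theorem~\ref{thm:var} and, with $\delta=\sqrt\eta$, the nonsingular case of Theorem~\ref{thm:bit}.

\section{Numerical Results}
We evaluate the formulas in two cases, both with $f_{max}=\infty$. For exponential delay with mean $1$, the variable $\xi$ is Laplace, and $a=\sqrt2\,b$ solves $a^4e^a=8(a^2+3a+3)$. This gives $b\approx1.378$, $T\approx2.318$, $\mse_*\approx1.633$, $\rho\approx0.1425$ and $B\approx0.13$. Asymptotically, one more bit per packet lowers the excess MSE by about $6$~dB with fixed-length words, and by about $42$~dB with variable-length words.

For the channel of \cite{LCU}, where $Y\equiv0$ and $\eta=1$, Theorem~\ref{thm:bit} gives $b^2\approx1.194$ and an infimum of about $1.398$. The best value reported in \cite{LCU} is $3/2$.

\section{Conclusion}
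On an acknowledged one-packet channel with i.i.d.\ delays, timing can replace quantization at no cost exactly when the delay law is singular. For nonsingular laws, we found the high-resolution loss under three ways of paying for bits. We have not determined the exact fixed-length constant for laws with both a singular and an absolutely continuous part, or the optimum for a given small $M$ under a nonsingular law.

\appendices

\section{The Regret of a Cycle}\label{app:regret}
We may restrict attention to policies with finite MSE. Define the \emph{regret}
\begin{align}
\Delta_n=\e\int_{D_n}^{D_{n+1}}\big[(W_t-\hat W_t)^2-m-c\big]dt-J,
\end{align}
and put
\begin{align}
u(x)=\tfrac16\big((b^2-x^2)^+\big)^2,\qquad \varphi(y)=\int u\gamma_y,\qquad \psi(y)=-\varphi'(y)=\int_{-b}^b(c-x^2)\gamma_y(x)\,dx.
\end{align}
The derivative $u'$ is Lipschitz, and $u''/2=x^2-c-w(x)$ for $|x|\ne b$. Since $\varphi$ decreases, $0\le\psi\le c$. From $\e[\xi^2]=m$ and $\e[\xi^4]=3\e[Y^2]$, we get
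\begin{align}
q=m+\e[\psi(Y)],\qquad J=\tfrac12\e[Y^2]-cm-\e[\varphi(Y)].
\end{align}

Let $\cH_n\supset\cM_n$ be generated by $Y_n$ and everything that has happened up to $S_n$. Within cycle $n$, write $\tau=\tau_n$, $Y'=Y_{n+1}$, $X_t=W_{D_n+t}-W_{S_n}$ and $g=g_n-W_{S_n}$. Given $\cH_n$, the function $g$ is fixed and $X$ is a Brownian motion with initial density $\gamma_{Y_n}$. The delay $Y'$ is independent of $(\cH_n,X,\tau)$. Split $[0,\tau+Y']$ at $Y'$, and shift the second piece back by $Y'$. Independence of increments gives
\begin{align}\label{eq:split}
\Delta_n=\Delta_n^{(1)}+\e[\varphi(Y)]+\int_0^\infty\chi(t)\,dt,
\end{align}
where
\begin{align}
\Delta_n^{(1)}=\int_0^\infty\pr(Y>t)\,\e[g(t)^2]\,dt,\qquad \chi(t)=\e\big[\one\{\tau>t\}\big((X_t-g(t+Y'))^2-c\big)\big].
\end{align}
By Jensen's inequality, the $\cM_n$-measurable variable $z_n=m^{-1}\int\pr(Y>t)g_n(t)\,dt$ satisfies
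\begin{align}\label{eq:z}
\Delta_n^{(1)}\ge m\,\e[(W_{S_n}-z_n)^2].
\end{align}
If the monitor holds its estimate, It\^o's formula for $u(Z_t)$ turns \eqref{eq:split} into
\begin{align}\label{eq:hold}
\Delta_n=\e\Big[H(e_n)+u(Z_\tau)+\int_0^\tau w(Z_t)\,dt\Big],\qquad H(e)=me^2+\e[u(\xi)-u(e+\xi)].
\end{align}
Here $H$ is even, $H''$ is bounded and continuous, and $H(e)=(q+o(1))e^2$ as $e\to0$.

\subsection{Rearrangement with Remainder Terms}
For integrable $p\ge0$, let $p^*$ be its symmetric decreasing rearrangement. We use three standard facts \cite[Ch.~3]{LL}. Rearrangement preserves order and contracts $L^1$ distances. For every $a$, we have $\int(x-a)^2p\ge\int x^2p^*$. Finally, Riesz's inequality gives $\int_Ep*\gamma_\delta\le\int_{-r}^rp^**\gamma_\delta$ for every set $E$ of measure $2r$. Define
\begin{align}
\Phi(p)=\int up^*=\int_0^b|u'(r)|\sup_{|E|=2r}\Big(\int_Ep\Big)\,dr.
\end{align}
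This functional is monotone, convex, translation invariant and Lipschitz on $L^1$, and $\Phi(\gamma_y)=\varphi(y)$.

Choose any $\sigma$-field $\cG_n$ with $\cM_n\subset\cG_n\subset\cH_n$. Given $\cG_n$, let $p$ be the density of $W_{D_n}$, and let $p_t$ be the subdensity of $W_{D_n+t}$ on $\{\tau>t\}$. Then $\Delta_n=\Delta_n^{(1)}+\Delta_n^{(2)}+\Delta_n^{(3)}$, where
\begin{align}
\Delta_n^{(2)}=\e\big[\e[\varphi(Y_n)\mid\cG_n]-\Phi(p)\big],\qquad \Delta_n^{(3)}=\e[\Phi(p)]+\int_0^\infty\chi(t)\,dt.
\end{align}
Since $p$ is a mixture of translates of $\gamma_{Y_n}$, the integrand in $\Delta_n^{(2)}$ is nonnegative by convexity.

\begin{lemma}\label{lem:rearr}
Let $R(t)=\chi(t)-\e\int_{-b}^b(x^2-c)p_t^*$. For all $s,t\ge0$,
\begin{align}
R(t)\ge\e\int wp_t^*\ge0,\qquad \Delta_n^{(3)}\ge\int_0^\infty R(t)\,dt,\qquad \e[\Phi(p)-\Phi(p_s)]\le\Delta_n^{(3)}+cs.
\end{align}
In particular, $\Delta_n\ge0$. This remains true if the regret is defined with any other positive threshold in place of $b$.
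\end{lemma}
\begin{IEEEproof}
Since $g_n$ is $\cG_n$-measurable and $Y'$ is independent, $\chi(t)\ge\e\int(x^2-c)p_t^*$. This is the first claim.

We have $p_t\le p*\gamma_t$ and $p_{t+\delta}\le p_t*\gamma_\delta$. Hence $\Phi(p_t)$ is nonincreasing and at most $\Phi(p)$, and Riesz's inequality gives
\begin{align}
\frac{\Phi(p_{t+\delta})-\Phi(p_t)}\delta\le\int\frac{u*\gamma_\delta-u}{\delta}\,p_t^*.
\end{align}
Integrate over $t\ge s$, noting that $\iint p_t^*\,dx\,dt=\e[\tau\mid\cG_n]<\infty$. The left side gives $-\delta^{-1}\int_s^{s+\delta}\Phi(p_t)\,dt\ge-\Phi(p_s)$. The quotient on the right is bounded and tends to $u''/2$ almost everywhere as $\delta\to0$. Therefore
\begin{align}
\e[\Phi(p_s)]+\int_s^\infty\chi(t)\,dt\ge\int_s^\infty R(t)\,dt\ge0.
\end{align}
Taking $s=0$ proves the second claim, and $\chi\ge-c$ proves the third. The particular choice of $b$ was not used.
\end{IEEEproof}

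\begin{lemma}\label{lem:avg}
Let $d_N=\frac1N\sum_{n<N}\Delta_n$ and $\bar\Delta=\liminf_Nd_N$. Every feasible policy has $\mse\ge\mse_*$. Along any sequence of feasible policies with $\mse\to\mse_*$,
\begin{align}
\bar\Delta\le(T+o(1))(\mse-\mse_*).
\end{align}
If every cycle has mean length $T$, the policy is feasible and $\mse-\mse_*=\limsup_Nd_N/T$.
\end{lemma}
\begin{IEEEproof}
With $t_N=\e[D_N-D_0]/N$, we have $\mse=m+c+\limsup_N(J+d_N)/t_N$. This gives the last claim. Feasibility implies $\liminf_NJ/t_N\ge J/T$, because either $J=0$, or $J<0$ and $T=1/f_{max}$. Thus $\mse-\mse_*\ge\limsup_Nd_N/t_N\ge0$.

Take $\tilde b>b$ and $\delta=(\tilde b^2-b^2)/3$. The regret for $\tilde b$ is nonnegative, so $J+d_N-\delta t_N\ge J(\tilde b)$. The derivative of $J(\cdot)$ with respect to $b^2/3$ is $-T(\cdot)$, so $J-J(\tilde b)\le\delta T(\tilde b)$. Hence $t_N\le T(\tilde b)+d_N/\delta$. If $x=\mse-\mse_*<\delta$, it follows that $\bar\Delta\le xT(\tilde b)/(1-x/\delta)$. Let $x\to0$ and then $\tilde b\downarrow b$.
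\end{IEEEproof}

\subsection{The Cost of Waiting}
The next two lemmas concern a sequence of policies, each with a selected cycle $n$, and a sequence $h\to0$.

\begin{lemma}\label{lem:wait}
Let $\zeta=\e[W_{S_n}\mid\cG_n]$ and $y=\e[Y_n\mid\cG_n]$. Suppose that $|\zeta-W_{S_n}|+|y-Y_n|$ is bounded by a deterministic $o(1)$, and that $\Delta_n^{(3)}=O(h)$. Then
\begin{align}\label{eq:wait}
\Delta_n^{(3)}\ge\e[\tilde w(X_0)(\tau\wedge h)]-o(h)
\end{align}
with $\tilde w(x)=2c\,\one\{|x|>b\}$. If also $\nu$ has a density and $\Delta_n^{(1)}=O(h)$, then \eqref{eq:wait} holds with $\tilde w=w\wedge(A^2-c)$ for any fixed $A>b$.
\end{lemma}
\begin{IEEEproof}
Translate $p$ and $p_t$ by $-\zeta$. We first show that
\begin{align}\label{eq:inside}
\sup_{t\le h}\e\int_{-b}^b|p_t-p_t^*|\to0.
\end{align}
The variable $y$ is tight in $(0,\infty)$, so $\e\|p*\gamma_t-\gamma_y\|_1\to0$ uniformly in $t\le h$. Thus $\tilde p=\min(p_t,\gamma_y)$ satisfies $\e\|p_t-\tilde p\|_1\to0$. By Lemma~\ref{lem:rearr}, $\e[\varphi(y)-\Phi(\tilde p)]\to0$.

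It therefore suffices to consider deterministic $\tilde p\le\gamma_y$, with $y$ in a compact subset of $(0,\infty)$ and $\int u(\gamma_y-\tilde p^*)\to0$. Since $\tilde p^*\le\gamma_y$ and $u>0$ on $(-b,b)$, we get $\int_{-b}^b(\gamma_y-\tilde p^*)\to0$. Hence there are sets $E$ of measure $2b$ with
\begin{align}
\int_E\gamma_y\ge\int_E\tilde p\ge\int_{-b}^b\gamma_y-o(1).
\end{align}
As $\gamma_y$ is strictly decreasing in $|x|$, the measure of $E\,\triangle\,(-b,b)$ tends to zero. So $\int_{-b}^b(\gamma_y-\tilde p)\to0$ as well, which proves \eqref{eq:inside}.

Uniformly in $t\le h$, the difference $(W_{D_n+t}-\zeta)-X_0$ tends to zero in probability. Also, $X_0$ has the fixed atomless law of $\xi$. Since $p_t$ and $p_t^*$ have equal mass, and $w\ge2c$ outside $[-b,b]$, Lemma~\ref{lem:rearr} and \eqref{eq:inside} give
\begin{align}
R(t)\ge2c\,\pr(\tau>t,\,|X_0|>b)-o(1).
\end{align}
Integration over $[0,h]$ proves the first claim.

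For the second, let $\theta$ be an independent uniform variable on $[0,h]$. Fix $\varepsilon>0$ and $y_0$ with $\pr(Y>y_0)>0$. The set $\{s\le y_0:|g(s)|>\varepsilon\}$ has expected measure $O(h)$, because $\Delta_n^{(1)}=O(h)$. The variable $\theta+Y'$ is independent of this set and has density at most $\sup_s\nu([s-h,s])/h=o(1/h)$. So it falls in the set with probability $o(1)$. Since $\pr(Y>y_0)$ can be made arbitrarily small, $g(\theta+Y')\to0$ in probability. Truncate the square in $\chi$ at $A^2$ and use \eqref{eq:inside} to obtain
\begin{align}
\frac1h\int_0^hR(t)\,dt\ge\e\Big[\one\{\tau>\theta\}\big((X_0^2\wedge A^2)-c-(X_0^2-c)\one\{|X_0|\le b\}\big)\Big]-o(1).
\end{align}
This gives \eqref{eq:wait}.
\end{IEEEproof}

\subsection{Short Waits Cannot Be Detected}
Let $f$ be the density of the absolutely continuous part of $\nu$, and let $\cN$ be a Lebesgue null set carrying the singular part. By continuity of translation in $L^1$,
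\begin{align}
\omega(h):=\sup_{0\le s\le h}\|f(\cdot-s)-f\|_1\to0.
\end{align}
Let $I=D_{n+1}-D_n=\tau+Y'$. If $G$ is a random function with values in $[0,1]$ that is determined by time $S_{n+1}$, integration over $Y'$ gives
\begin{align}\label{eq:blind}
\Big|\e[\one\{\tau\le h,\,Y'\notin\cN\}G(I)]-\int f(t)\,\e[\one\{\tau\le h\}G(t)]\,dt\Big|\le\omega(h).
\end{align}

\begin{lemma}\label{lem:short}
Let $\nu$ be nonsingular and let the words be binary strings. If sequences $r>0$ and $k\ge0$ satisfy $h+\Delta_{n+1}^{(1)}=o(r^2)$ and $r2^k\to0$, then $\pr(\tau\le h,\,L_{n+1}\le k)\to0$.
\end{lemma}
\begin{IEEEproof}
The variable $z_{n+1}-W_{S_n}$ is a function of $(\cH_n,U_{n+1},I)$. Let $\cC_t$ be the set of its values at $I=t$ over all words of length at most $k$. This set is $\cH_n$-measurable and has at most $2^{k+1}$ points. Put $G(t)=\one\{\dist(X_0,\cC_t)\le2r\}$.

By \eqref{eq:z} and the Brownian maximal inequality, with probability $1-o(1)$ we have $|W_{S_{n+1}}-z_{n+1}|\le r$ and $\sup_{t\le h}|X_t-X_0|\le r$. So $G(I)=1$ on the event in the lemma, apart from probability $o(1)$. On the other hand,
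\begin{align}
\sup_t\e[G(t)]\le\e\big[1\wedge(4r\,2^{k+1}/\sqrt{2\pi Y})\big]\to0.
\end{align}
By \eqref{eq:blind} and the independence of $Y'$, we get $\pr(\tau\le h,\,L_{n+1}\le k)\int f\to0$. Finally, $\int f>0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sing}}\label{app:sing}
\begin{lemma}\label{lem:pulse}
Let $\nu$ be singular and $\varepsilon>0$. There is a Borel function $F$ with the following property. For every continuous adapted real process $Z$ and finite stopping time $\tau$, there is a stopping time $\tau'\in[\tau,\tau+\varepsilon]$ such that $F(\tau'+Y)=Z_{\tau'}$ almost surely when $Y\sim\nu$.
\end{lemma}
\begin{IEEEproof}
We build a forest of nondegenerate closed intervals. The roots, at level $0$, are $[i\varepsilon/2,\,i\varepsilon/2+\varepsilon/4]$ for $i\ge0$. Each interval at level $k-1$ contains one child for each \emph{label} in $2^{-k}\mathbb Z\cap[-k,k]$. The finitely many level-$k$ intervals that descend from the first $k$ roots are chosen as follows, and the others arbitrarily.

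By Fubini's theorem, $\nu(\cN+s)=0$ for almost every $s$. We can therefore choose left endpoints $s_i$, interior to their parents, such that $\nu(\cN+s_j-s_i)=0$ whenever $i\ne j$. Take a compact set
\begin{align}
\Gamma_k\subset\cN\setminus\bigcup_{i\ne j}(\cN+s_j-s_i),\qquad\nu(\Gamma_k)\ge1-2^{-k}.
\end{align}
The compact sets $\Gamma_k+s_i$ are disjoint. For small $r_k>0$, the intervals $[s_i,s_i+r_k]$ lie in their parents and the sets $\Gamma_k+[s_i,s_i+r_k]$ remain disjoint. These intervals are the children. Let $F_k$ equal the label of child $i$ on $\Gamma_k+[s_i,s_i+r_k]$, and zero elsewhere. Let $F=\lim_kF_k$ where a finite limit exists, and zero elsewhere.

Let $\sigma_0$ be the first left endpoint of a root at or after $\tau$, and select that root. At time $\sigma_{k-1}$, select the child whose label is nearest to $Z_{\sigma_{k-1}}$, and let $\sigma_k$ be its left endpoint. These are increasing stopping times. Their limit $\tau'\le\tau+\varepsilon$ is a stopping time and lies in every selected interval. By continuity, the selected labels converge to $Z_{\tau'}$. By the Borel--Cantelli lemma, $Y\in\Gamma_k$ for all large $k$. Hence $F_k(\tau'+Y)$ is eventually the selected label.
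\end{IEEEproof}

If $\nu$ is singular, apply the lemma in each cycle to the error $Z$ and to $\tau=\inf\{t:|Z_t|\ge b\}$. The monitor adds $F(D_{n+1}-D_n)$ to its estimate, so $e_n=0$ for all $n$. The mean cycle length lies in $[T,T+\varepsilon]$. By \eqref{eq:hold} and It\^o's formula, the regret is $\e\int_\tau^{\tau'}(Z_t^2-c)\,dt=O(\varepsilon)$. Thus the policy is feasible and $\mse=\mse_*+O(\varepsilon)$. With Lemma~\ref{lem:avg}, this gives $\mse_F(1)=\mse_*$.

If $\nu$ is nonsingular, Theorem~\ref{thm:fix} gives $\mse_F(M)>\mse_*$ for all large $M$. Since $\mse_F$ is nonincreasing, this holds for every $M$.

\section{Proof of Theorem \ref{thm:fix}}\label{app:fix}
The constant $C$ is finite because $\kappa\le q$ and $(\int\gamma_y^{1/3})^3=6\sqrt3\,\pi y$.

\subsection{Converse}
Let $\nu$ be nonsingular. Consider feasible policies for a sequence $M\to\infty$ with $M^2(\mse-\mse_*)\to\Lambda<\infty$. Fix $\varepsilon>0$, $A>b$ and $K\ge1+c/m$, and set $h=K/M^2$.

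\emph{Step 1: Side information.} Put $\cG_0=\cH_0$. For each $n$, define
\begin{align}
\cE=\{\tau_n\le h,\ Y_{n+1}\notin\cN,\ |W_{S_{n+1}}-z_{n+1}|\le K/M\}.
\end{align}
Let $\cG_{n+1}$ be generated by $\cH_n$, $\cM_{n+1}$ and the events $E\setminus\cE$ with $E\in\cH_{n+1}$. In words, it reveals whether $\cE$ occurred, and reveals all of $\cH_{n+1}$ if it did not. On $\cE$, it locates $W_{S_{n+1}}$ in an interval of length $2K/M$, and $Y_{n+1}$ in $[I-h,I]$. So every $\cG_n$ meets the first hypothesis of Lemma~\ref{lem:wait}.

All three parts of the regret are nonnegative. By Lemma~\ref{lem:avg} and averaging, for each $M$ we can select $n$ with
\begin{align}\label{eq:select}
M^2\big(\varepsilon\Delta_n^{(1)}+\Delta_n^{(3)}+\Delta_{n+1}^{(1)}+\Delta_{n+1}^{(2)}\big)\le(1+\varepsilon)T\Lambda+o(1).
\end{align}
Thus \eqref{eq:wait} holds. We use $\tilde w=w\wedge(A^2-c)$ if $\nu$ has a density, and $\tilde w=2c\,\one\{|x|>b\}$ otherwise.

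\emph{Step 2: The cost of quantization.} Write $V=W_{S_{n+1}}$. Given $\cG_{n+1}$, let $\zeta$ and $\varsigma^2$ be the mean and variance of $V$, let $y$ be the mean of $Y'$, and let $p$ be the density of $W_{D_{n+1}}$. On $\cE\cap\{I\ge1/K\}$, for large $M$, we have $|V-\zeta|\le2K/M$, $|Y'-y|\le h$ and $Y',y\ge1/(2K)$. Taylor's formula in $L^1$ and the heat equation give
\begin{align}
\gamma_{Y'}(\cdot+\zeta-V)=\gamma_y-(V-\zeta)\gamma_y'+\tfrac12\big((V-\zeta)^2+Y'-y\big)\gamma_y''+O(M^{-3}),
\end{align}
with a constant depending only on $K$. Conditional averaging yields $\|p(\cdot+\zeta)-\gamma_{y+\varsigma^2}\|_1=O(M^{-3})$. Therefore, on this event,
\begin{align}
\e[\varphi(Y')\mid\cG_{n+1}]-\Phi(p)=\varphi(y)-\varphi(y+\varsigma^2)+O(M^{-3})=\psi(I)\varsigma^2+O(M^{-3}).
\end{align}
The left side is nonnegative everywhere. With $\psi_K(t)=\psi(t)\one\{t\ge1/K\}$ and \eqref{eq:z}, we obtain
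\begin{align}\label{eq:quant}
\Delta_{n+1}^{(1)}+\Delta_{n+1}^{(2)}\ge\e\big[m(V-z_{n+1})^2+\one_\cE\,\psi_K(I)(V-\zeta)^2\big]-O(M^{-3}).
\end{align}

On $\cE$, both $z_{n+1}$ and $\zeta$ agree with measurable functions of $(\cH_n,U_{n+1},I)$. Take the average of these functions with weights $m$ and $\psi_K(I)$, and subtract $W_{S_n}$. Let $\cC_t$ be the set of resulting values at $I=t$, as the word varies. It is $\cH_n$-measurable and has at most $M$ points. On $\{\tau\le h,\,Y'\notin\cN\}$, the integrand in \eqref{eq:quant} is at least
\begin{align}
(m+\psi_K(I))\big(\dist(X_\tau,\cC_I)^2\wedge h\big).
\end{align}
On $\cE$, this follows from convexity of the square. Off $\cE$, it follows from $mK^2/M^2\ge(m+c)h$.

The last display is at most $(m+c)h$, so \eqref{eq:blind} applies to it with error $o(M^{-2})$. Put $q_K=\int(m+\psi_K)f>0$, and let $\pi_K=(m+\psi_K)f/q_K$, which is a probability density. Adding \eqref{eq:wait} gives
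\begin{align}\label{eq:oneshot}
\Delta_n^{(3)}+\Delta_{n+1}^{(1)}+\Delta_{n+1}^{(2)}\ge\int\pi_K(t)\,\e\Big[\tilde w(X_0)(\tau\wedge h)+q_K\one\{\tau\le h\}\big(\dist(X_\tau,\cC_t)^2\wedge h\big)\Big]dt-o(M^{-2}).
\end{align}

\emph{Step 3: One sample and $M$ points.} Fix $t$ and condition on $\cH_n$. Then $\cC_t$ is fixed and $X_0$ has density $\gamma_{Y_n}$. Keep only the contribution of $X_0\in\Omega=\{b<|x|<A\}$. Let $r=K^{1/5}$. Enlarge $\cC_t$ to a set $\cC'$ that contains $\pm b$ and $\pm A$ and whose gaps in $\Omega$ have lengths $\delta_i\le r/M$. This can be done with at most $M_1=M(1+2A/r)+4$ gaps in $\Omega$.

Let $\sigma$ be the minimum of $\tau$ and the hitting time of $\cC'$. Since $r^2/M^2\le h$, the bracket in \eqref{eq:oneshot} is at least
\begin{align}
\tilde w(X_0)(\sigma\wedge h)+q_K\one\{\sigma\le h\}\dist(X_\sigma,\cC')^2.
\end{align}
For each starting point in $\Omega$, the standard exit time bounds give $\e[\sigma]\le r^2/M^2$ and $\e[\sigma^2]\le r^4/M^4$. Hence both $\e[(\sigma-h)^+]$ and $\e[\one\{\sigma>h\}\dist(X_\sigma,\cC')^2]$ are at most $r^4/(M^4h)=1/(rM^2)$. Removing the two truncations therefore changes the expectation by at most $(A^2+m+c)/(rM^2)$.

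By Lemma~\ref{lem:gap}, gap $i$ then contributes at least $a_i\delta_i^3/12$, where $a_i=\kappa(\inf\tilde w,q_K)\inf\gamma_{Y_n}$ and the infima are over the open gap. H\"older's inequality gives
\begin{align}
\sum_ia_i\delta_i^3\ge M_1^{-2}\Big(\sum_ia_i^{1/3}\delta_i\Big)^3.
\end{align}
For each value of $Y_n$, the last sum converges to its Riemann integral, uniformly over $\cC'$. Fatou's lemma, \eqref{eq:select} and \eqref{eq:oneshot} now yield
\begin{align}
(1+\varepsilon)T\Lambda\ge\frac{\e\big[\big(\int_\Omega(\kappa(\tilde w,q_K)\gamma_Y)^{1/3}\big)^3\big]}{12(1+2A/r)^2}-\frac{A^2+m+c}{r}.
\end{align}
As $K\to\infty$, we have $q_K\to\int(m+\psi)f>0$, and so $\Lambda>0$. If $\nu$ has a density, this limit of $q_K$ equals $q$. Letting $A\to\infty$ and $\varepsilon\to0$ then gives $\Lambda\ge C$.

\subsection{Achievability}
Let $\nu$ be arbitrary, and use the fixed-length code of Section~\ref{sec:codes}. All estimates below are for fixed $\varepsilon$ and large $M$. They are uniform in $n$ and in the choice of the $b_n$.

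\emph{Step 1: Stability.} Under rule 1, $|e_{n+1}|\le M^{-3/2}$. Under rule 2, the bound $\lambda_y\ge\varepsilon\lambda^\circ$ controls the distance from $Z_0$ to the next grid point towards the origin. It also controls the length of the gap, when that is at most $1$. Comparing the rule of Lemma~\ref{lem:gap} with stopping at once, we get a constant $C_0$ such that, for every $\hat y_n$,
\begin{align}\label{eq:dom}
|e_{n+1}|\le\frac{C_0|Z_0|^{5/4}}M,\qquad \e\Big[\tau+\int_0^\tau w(Z_t)\,dt\Bigm|Z_0,\hat y_n\Big]\le\frac{C_0|Z_0|^{5/2}}{M^2}.
\end{align}
Here we used that, on a gap of length at most $1$, the function $w$ is at least $2c$ and varies by a bounded factor.

We have $Z_0=e_n+\xi_n$, where the $\xi_n=W_{D_n}-W_{S_n}$ are i.i.d.\ copies of $\xi$, and $\xi_n$ is independent of $e_n$. Fix $R_0>\e|\xi|$. For large $M$, every grid covers $[b,b+R_0+1]$ with gaps of length at most $1$. So $|e_{n+1}|\le\max(1,|Z_0|-R_0)$, and $\alpha_n=(|e_n|-1)^+$ satisfies
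\begin{align}
\alpha_{n+1}\le(\alpha_n+|\xi_n|-R_0)^+.
\end{align}
Thus $\alpha_n$ is stochastically dominated by the supremum of a random walk with negative drift and increments of finite fourth moment. Such a supremum has a finite third moment \cite{KW}. Hence $\e|Z_0|^3$ is uniformly bounded.

By \eqref{eq:dom}, the variables $(Me_n)^2$ are uniformly integrable. Therefore $\e[e_n^2]=O(M^{-2})$ and $\e[H(e_n)]=q\e[e_n^2]+o(M^{-2})$. Also, $\hat y_n-Y_n\to0$ in probability. Under rule 2, this follows from \eqref{eq:dom}. Under rule 1, the difference is at most $1/k$ unless the wait, which has bounded mean, exceeds $k$.

\emph{Step 2: The sampling rate.} The mean length of cycle $n$ is continuous in $b_n$ and equals
\begin{align}
m+\e[(b_n^2-Z_0^2)^+\one\{|Z_0|\le b\}]+O(M^{-2}).
\end{align}
The function $e\mapsto\e[(b^2-(e+\xi)^2)^+]$ is even, bounded and twice continuously differentiable near zero, where it equals $T-m$. So the mean length is $T+O(M^{-2})$ at $b_n=b$. Moving $b_n$ to $b\pm M^{-3/2}$ changes it by order $M^{-3/2}$, with the corresponding sign. We can therefore choose the $b_n$ successively so that every cycle has mean length $T$.

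\emph{Step 3: The regret.} By \eqref{eq:hold} and Lemma~\ref{lem:avg}, it remains to bound
\begin{align}\label{eq:cost}
\e\Big[qe_{n+1}^2+u(Z_\tau)+\int_0^\tau w(Z_t)\,dt\Big].
\end{align}
Rule 1 contributes $O(M^{-3})$. Indeed, $u(Z_\tau)=O((b_n-b)^2)$, and the expected time spent in $\{b<|x|<b_n\}$ before reaching $\pm b_n$ is also $O((b_n-b)^2)$.

Under rule 2, $u(Z_\tau)=0$. By \eqref{eq:dom}, the event $|Z_0|>A$ contributes $O(A^{-1/2}M^{-2})$. Given $\cH_n$, the density of $Z_0$ is $\gamma_{Y_n}(\cdot-e_n)$. Suppose that $Y_n$ lies in a compact subset of $(0,\infty)$ and that $|e_n|+|\hat y_n-Y_n|=o(1)$. Then the gap at $x$, for $b<|x|\le A$, has length $\delta=(1+o(1))/(M\lambda_{Y_n}(x))$. By Lemma~\ref{lem:gap}, it contributes $(1+o(1))\kappa(w(x),q)\gamma_{Y_n}(x)\delta^3/12$. The excluded event has arbitrarily small probability, and \eqref{eq:dom} bounds the cost on it. Summing over the gaps and letting $A\to\infty$, the upper limit of $M^2$ times \eqref{eq:cost} is at most
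\begin{align}
\frac1{12}\,\e\int_{|x|>b}\frac{\kappa(w(x),q)\gamma_Y(x)}{\lambda_Y(x)^2}\,dx\le\frac{TC}{(1-\varepsilon)^2}.
\end{align}
Letting $\varepsilon\to0$ completes the proof.

\section{Proof of Theorem \ref{thm:var}}\label{app:var}
For achievability, use the multiple threshold code. Here $e_n=0$ and $Z_0$ has the law of $\xi$. The mean cycle length is continuous in $b'$ and lies in $[T(b'),T(b')+\delta^2/4]$. Since $T'(b)>0$, for small $\delta$ some $b'\in[b-\delta^{4/3},b]$ makes it equal to $T$. By \eqref{eq:hold}, the regret is at most
\begin{align}
u(b')+\tfrac14\delta^2\,\e[(|\xi|+1)^2]=O(\delta^2).
\end{align}
By \eqref{eq:len}, $\e[L]\le(\rho+o(1))\log_2(1/\delta)$. Lemma~\ref{lem:avg} gives the upper bound.

For the converse, suppose that $a>a'>1/\rho$ and that feasible policies have $\mse-\mse_*\le2^{-2a\ell}$ along a sequence $\ell\to\infty$. Take $\cG_n=\cH_n$. By Lemma~\ref{lem:avg} and averaging, we can select $n$ with
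\begin{align}\label{eq:budget}
\e[L_{n+1}]+2^{2a\ell}\big(\Delta_n^{(3)}+\Delta_{n+1}^{(1)}\big)\le\ell+O(1).
\end{align}
Put $h=\ell^22^{-2a\ell}$, so that $\Delta_n^{(3)}=o(h)$. Lemma~\ref{lem:wait} gives $\pr(|X_0|>b,\,\tau>h)\to0$, and hence $\pr(\tau\le h)\ge\rho-o(1)$. Lemma~\ref{lem:short}, with $r=\ell^22^{-a\ell}$ and $k=a'\ell$, then gives $\pr(L_{n+1}>a'\ell)\ge\rho-o(1)$. Since $a'\rho>1$, this contradicts \eqref{eq:budget}.

\section{Proof of Theorem \ref{thm:bit}}\label{app:bit}
Let $\nu$ be nonsingular. Use the multiple threshold code with $\delta=\sqrt\eta$. If $\sigma$ is its hitting time, then $\tau=\sigma+\eta L$. Since $\eta\e[L]=o(\delta^{4/3})$, we can again choose $b'$ to make the mean cycle length equal to $T$. By \eqref{eq:hold}, It\^o's formula on $[\sigma,\tau]$, and Appendix~\ref{app:var}, the regret is
\begin{align}
O(\eta)+\e\int_\sigma^{\sigma+\eta L}(Z_t^2-c)\,dt=O(\eta)+\e\big[\eta L(Z_\sigma^2-c)+\tfrac12\eta^2L^2\big].
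\end{align}
By \eqref{eq:len} and dominated convergence, this is at most $(\frac12\e[w(\xi)]+o(1))\,\eta\log_2(1/\eta)$. Lemma~\ref{lem:avg} gives the upper bound.

For the converse, consider feasible policies with $\mse-\mse_*=O(\eta\log(1/\eta))$. Take $\cG_n=\cH_n$, and select $n$ with $\Delta_n^{(3)}+\Delta_{n+1}^{(1)}\le\bar\Delta+\eta$. Fix $\varepsilon\in(0,1)$, and put
\begin{align}
k=\tfrac{1-\varepsilon}2\log_2(1/\eta),\qquad h=\eta k,\qquad r=\eta^{1/2-\varepsilon/4}.
\end{align}
By Lemma~\ref{lem:avg}, the hypotheses of Lemma~\ref{lem:short} hold. Since $\tau\ge\eta L_{n+1}$, that lemma gives $\pr(\tau\le h)\to0$. Consequently, $\e\|p_t^*-\gamma_{Y_n}\|_1\to0$ uniformly in $t\le h$. Apply Lemma~\ref{lem:rearr}, first with $w$ truncated at a fixed level and then letting that level grow. We obtain
\begin{align}
\bar\Delta+\eta\ge\Delta_n^{(3)}\ge h\big(\e[w(\xi)]-o(1)\big).
\end{align}
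Lemma~\ref{lem:avg} and $\varepsilon\to0$ give the lower bound.

Finally, let $\nu$ be singular or $Y\equiv0$. A word of length $L\ge1$ can be regarded as released $\eta(L-1)$ after its sampling time and then delayed by $Y+\eta$. This release time is a stopping time. So, apart from the first cycle, every policy is a policy for the delay $Y+\eta$, and Lemma~\ref{lem:avg} gives the lower bound. The law of $Y+\eta$ is singular, so Theorem~\ref{thm:sing}, with one fixed one-bit word, gives the matching upper bound.

\begin{thebibliography}{99}
\bibitem{SPU} Y. Sun, Y. Polyanskiy, and E. Uysal-Biyikoglu. Remote estimation of the Wiener process over a channel with random delay. In \emph{IEEE ISIT}, 2017. arXiv:1701.06734.
\bibitem{LCU} S. Liyanaarachchi, I. Cosandal, and S. Ulukus. Source coding for a Wiener process. In \emph{WiOpt}, 2025. arXiv:2504.01929.
\bibitem{GK} N. Guo and V. Kostina. Optimal causal rate-constrained sampling of the Wiener process. arXiv:1909.01317.
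\bibitem{GK2} N. Guo and V. Kostina. Optimal causal rate-constrained sampling for a class of continuous Markov processes. arXiv:2002.01581.
\bibitem{Hu} S. Hu, H. Hui, and W. Chen. Monitoring the Brownian motion in real time: A rate-distortion perspective. In \emph{IEEE SPAWC}, 2021.
\bibitem{Yu} S. Yu, W. Chen, and H. V. Poor. TSI-aided real-time monitoring of Brownian motions: A rate-latency-distortion perspective. In \emph{IEEE Globecom}, 2022.
\bibitem{CLU} I. Cosandal, S. Liyanaarachchi, and S. Ulukus. Timely tracking of a Wiener process with single bit quantization. arXiv:2505.01419.
\bibitem{Arafa} A. Arafa, K. Banawan, K. G. Seddik, and H. V. Poor. Sample, quantize, and encode: Timely estimation over noisy channels. \emph{IEEE Trans. Commun.}, 69(10), 2021.
\bibitem{AV} V. Anantharam and S. Verd\'u. Bits through queues. \emph{IEEE Trans. Inf. Theory}, 42(1), 1996.
\bibitem{Kho} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594.
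\bibitem{Kho2} M. J. Khojasteh, M. Franceschetti, and G. Ranade. Stabilizing a linear system using phone calls when time is information. arXiv:1804.00351.
\bibitem{Bus} F. Busacca, L. Galluccio, J. S. Mertens, G. Morabito, and S. Palazzo. On the exact characterization of energy efficiency in timing-channel communications. arXiv:2612.31700.
\bibitem{WY} N. Wiener and R. C. Young. The total variation of $g(x+h)-g(x)$. \emph{Trans. Amer. Math. Soc.}, 35, 1933.
\bibitem{MPW} R. D. Mauldin, D. Preiss, and H. von Weizs\"acker. Orthogonal transition kernels. \emph{Ann. Probab.}, 11(4), 1983.
\bibitem{HMY} B. Hajek, K. Mitzel, and S. Yang. Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm. \emph{IEEE Trans. Inf. Theory}, 54(2), 2008.
\bibitem{LM} G. M. Lipsa and N. C. Martins. Remote state estimation with communication costs for first-order LTI systems. \emph{IEEE Trans. Autom. Control}, 56(9), 2011.
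\bibitem{GN} R. M. Gray and D. L. Neuhoff. Quantization. \emph{IEEE Trans. Inf. Theory}, 44(6), 1998.
\bibitem{PW} G. Pag\`es and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. \emph{SIAM J. Numer. Anal.}, 50(2), 2012.
\bibitem{Golomb} S. W. Golomb. Run-length encodings. \emph{IEEE Trans. Inf. Theory}, 12(3), 1966.
\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.
\bibitem{KW} J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. \emph{Ann. Math. Statist.}, 27(1), 1956.
\end{thebibliography}
\end{document}
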